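# A SHORT PROOF OF THE PFAFFIAN FORMULA FOR UNIVERSAL BARRIERS OF WEAK CHEBYSHEV SYSTEMS OVER FINITE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faybusovich and Gekhtman showed that the characteristic function of the cone generated by a weak Chebyshev system over a finite set is a Pfaffian, provided the cone is proper and the functions have no common zero. We derive their theorem from Cramer's rule and a greedy choice of weights. The proof treats strict and weak systems together and uses no moment theory, facet description, minor summation formula or smoothing. The limit theorem for discretizations of an interval is also recovered.

**Key words.** universal barrier, weak Chebyshev systems, Pfaffians, lexicographic optimization

**AMS subject classifications.** 90C51, 44A60, 90C34

**1. Introduction.** In [6] L. Faybusovich and M. Gekhtman found the universal barrier for the cone of nonnegative combinations of a Chebyshev system $u_0,\dots,u_n$ on a finite set. The case of an interval had been settled in [5]. Recall that for a proper cone $K$ (closed, convex, with interior points and without lines) the universal barrier of [11] is, up to normalization,

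$$\Phi(x)=\ln I_K(x),\qquad I_K(x)=\int_{K^*}e^{-\langle x,y\rangle}\,dy,\qquad x\in \operatorname{int}(K).$$

Here $K^*$ is the dual cone, and $I_K$ is called the characteristic function of $K$. The main result of [6] (Theorems 5, 6 and Corollary 1 there) expresses $I_K(x)$ through the Pfaffian of a matrix whose entries are single sums over neighboring points. It holds for Chebyshev systems, and also for weak Chebyshev systems if $K$ is proper and the $u_\alpha$ have no common zero. The weak case is the one that covers splines.

The proof in [6] has four stages. The theorem on principal representations [8], [12] is quoted in order to cut $K^*$ into simplicial cones. An induction converts the resulting sum into the sum of all maximal minors of another matrix. Okada's formula [13] and a telescoping lemma produce the Pfaffian. Finally, weak systems are reached by Schoenberg's smoothing [16] and a convergence argument.

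The shortest alternative known to us comes from work on volumes of convex hulls of curves by Diehl and Reizenstein [4] and by Améndola, Lee and Meroni [1, Theorems 3.4, 3.5 and Lemma 4.1]. There one lists the facets of a cyclic polytope by Gale's criterion [7], triangulates by pulling a vertex, and reduces an iterated integral to signed areas. The facet description needs strictly positive determinants. To cover weak systems one must therefore still show that they are limits of strict ones, and then pass to the limit.

In the present paper a single elementary statement, Proposition 1, replaces the facet description, the triangulation theorem and the approximation. We write $y\in K^*$ as a nonnegative combination of the generators, choosing the weights one after another. Each weight is made as small as possible if the number of earlier nonzero weights is even, and as large as possible otherwise. Cramer's rule shows that, for almost all $y$, the nonzero weights come in adjacent pairs, except possibly for the weight of the last generator. Vanishing determinants need no separate treatment. The resulting sum over adjacent pairs is the expansion of a power of one bivector, which is a Pfaffian by definition. The whole proof of the main result consists of Proposition 1 and Theorems 1 and 2.

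Several ingredients are classical. The index sets are those of [7], [8]. The sign count is the one behind Gale's criterion and behind Prékopa's description of dual feasible bases in the discrete moment problem [14]. Testing optimality along the edges at a vertex, and doing so lexicographically, comes from the simplex method [3]. Minimizing or maximizing a weight corresponds to pushing or pulling a point [9]; see [15] for cyclic polytopes. Lexicographic orders twisted by a parity occur in kneading theory [10]. The expansion in Section 3 is a discrete form of an identity of de Bruijn [2]. What we have not seen elsewhere is the use of the parity rule to decompose $K^*$ directly for weak systems.

**2. Weak Chebyshev systems over finite sets.** Let $u_0,\dots,u_n$ be real functions on $\{t_1<\dots<t_m\}$, where $m\ge n+1$, and put

$$v_i=(u_0(t_i),\dots,u_n(t_i))^T\in\mathbf R^{n+1}.$$

For an $(n+1)$-element subset $\theta$ of $[1,m]=\{1,\dots,m\}$, let $v_\theta$ be the matrix with columns $v_i$, $i\in\theta$, in increasing order of $i$. We assume that

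$$\det v_\theta\ge0\quad\text{for all such }\theta. \tag{2.1}$$

The system is a Chebyshev system if all these determinants are positive, and a weak Chebyshev system if at least one is. Its cone and the dual cone are

$$K=\{x:\langle x,v_i\rangle\ge0,\ i\in[1,m]\},\qquad K^*=\Big\{\sum_{i=1}^m\rho_iv_i:\rho_i\ge0\Big\}.$$

We fix a point $x$ such that

$$\langle x,v_i\rangle>0\quad\text{for all }i\in[1,m]. \tag{2.2}$$

If no $v_i$ is zero, which is automatic for a Chebyshev system, (2.2) just says that $x\in\operatorname{int}(K)$. Conditions (2.1) and (2.2) are our only assumptions, so all the finite systems treated in [6] are included.

Given any $\theta\subset[1,m]$, let $s_i=s_i(\theta)$ be the number of elements of $\theta$ smaller than $i$.

DEFINITION 1. *We denote by $\Theta$ the family of $(n+1)$-element sets $\theta\subset[1,m]$ such that $s_j(\theta)$ is even for every $j\in[1,m]\setminus\theta$.*

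The condition says that every maximal run of consecutive integers in $\theta$ has even length, unless it ends at $m$. Thus for $n+1=2r$ the members of $\Theta$ are the unions of $r$ disjoint pairs $\{i,i+1\}$. For $n+1=2r+1$ they are the disjoint unions of $r$ such pairs and $\{m\}$. In both cases $\theta$ determines the pairs.

DEFINITION 2. *A nonzero vector $z\in\mathbf R^m$ is $\theta$-positive if its first nonzero coordinate $z_i$ has the sign $(-1)^{s_i(\theta)}$.*

This is lexicographic positivity after a change of signs of the coordinates. Hence exactly one of $z$ and $-z$ is $\theta$-positive, and a positive combination of $\theta$-positive vectors is $\theta$-positive.

For $y\in K^*$ consider the set of its representations,

$$P(y)=\Big\{\rho\in\mathbf R^m_+:\sum_{i=1}^m\rho_iv_i=y\Big\}.$$

It is nonempty, and it is compact by (2.2), since $\sum\rho_i\langle x,v_i\rangle=\langle x,y\rangle$ on it. We choose $\rho_1,\dots,\rho_m$ in turn. Among the points of $P(y)$ that begin with $\rho_1,\dots,\rho_{i-1}$, let $\rho_i$ be

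- the least $i$-th coordinate, if an even number of $\rho_1,\dots,\rho_{i-1}$ are nonzero;
- the greatest $i$-th coordinate, if this number is odd.

By compactness this selects exactly one point of $P(y)$, which we call the *greedy* representation of $y$. Any other point is discarded at the first coordinate where it differs from the greedy one. So a point $\rho\in P(y)$ with support $\theta$ is greedy if and only if

$$\sigma-\rho\ \text{ is $\theta$-positive for every }\sigma\in P(y),\ \sigma\ne\rho. \tag{2.3}$$

PROPOSITION 1. *Assume (2.1) and (2.2), and let $\rho\in P(y)$ have support $\theta$.*

*(a) If $\rho$ is greedy, then the vectors $v_i$, $i\in\theta$, are linearly independent.*

*(b) If these vectors form a basis of $\mathbf R^{n+1}$, then $\rho$ is greedy if and only if $\theta\in\Theta$.*

**Proof.** Call $z\in\mathbf R^m$ a relation if $\sum z_iv_i=0$.

(a) If a nonzero relation $z$ is supported in $\theta$, then $\rho\pm\varepsilon z\in P(y)$ for small $\varepsilon>0$. By (2.3) both $z$ and $-z$ are $\theta$-positive, which is impossible.

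(b) For $j\notin\theta$ let $z^j$ be the unique relation supported in $\theta\cup\{j\}$ with $z^j_j=1$. Then $\rho+\varepsilon z^j\in P(y)$ for small $\varepsilon>0$. Moreover, every $\sigma\in P(y)$ satisfies

$$\sigma-\rho=\sum_{j\notin\theta}\sigma_jz^j,\qquad\sigma_j\ge0,$$

because the two sides differ by a relation supported in $\theta$. Hence (2.3) holds if and only if all the $z^j$ are $\theta$-positive.

Let $i\in\theta$, $i<j$. There are $s_j-s_i-1$ elements of $\theta$ strictly between $i$ and $j$. Cramer's rule for the system $\sum_{k\in\theta}z^j_kv_k=-v_j$ therefore gives

$$z^j_i=(-1)^{s_j-s_i}\,\frac{\det v_{(\theta\setminus\{i\})\cup\{j\}}}{\det v_\theta}.$$

By (2.1) and the equality $z^j_j=1$, every nonzero coordinate $z^j_i$ with $i\le j$ has the sign $(-1)^{s_j-s_i}$. The first nonzero coordinate of $z^j$ is one of these. Thus $z^j$ is $\theta$-positive if and only if $s_j$ is even. ∎

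THEOREM 1. *Assume (2.1) and (2.2). Then*

$$I_K(x)=\sum_{\theta\in\Theta}\frac{\det v_\theta}{\prod_{i\in\theta}\langle x,v_i\rangle}.$$

**Proof.** For $\theta\in\Theta$ with $\det v_\theta>0$ put $K^*_\theta=\{\sum_{i\in\theta}\rho_iv_i:\rho_i>0\}$. By Proposition 1(b), this is the set of points whose greedy representation has support $\theta$. These cones are therefore disjoint. By (a) and (b), any other point of $K^*$ has a greedy representation with at most $n$ nonzero weights. Such points lie in finitely many hyperplanes, so they form a null set. The substitution $y=v_\theta\rho$ gives

$$\int_{K^*_\theta}e^{-\langle x,y\rangle}dy=\det v_\theta\prod_{i\in\theta}\int_0^\infty e^{-\rho_i\langle x,v_i\rangle}d\rho_i=\frac{\det v_\theta}{\prod_{i\in\theta}\langle x,v_i\rangle}.$$

Summing over $\theta$ proves the formula, since the terms with $\det v_\theta=0$ add nothing. ∎

EXAMPLE 1. Take the linear splines $1,\ t,\ \max(t,0)$ at the points $-1,0,1,2$. Here $\Theta=\{\{1,2,4\},\{2,3,4\}\}$, and the only relation, up to a factor, is $v_2-2v_3+v_4=0$. For $y\in\operatorname{int}(K^*)$ the weight $\rho_1$ is positive and determined by $y$. The rule then maximizes $\rho_2$, which forces $\rho_3=0$. Accordingly,

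$$I_K(x)=\frac{2}{\langle x,v_1\rangle\langle x,v_2\rangle\langle x,v_4\rangle}.$$

Ordinary lexicographic minimization would give the bases $\{1,2,3\}$ and $\{1,3,4\}$, neither of which belongs to $\Theta$.

**3. The characteristic function as a Pfaffian.** Let $e_0,e_1,\dots$ be the standard basis vectors. We use the usual definition of the Pfaffian of a skew-symmetric matrix $A=\|a(\alpha,\beta)\|$, $\alpha,\beta=0,\dots,2r-1$:

$$\frac1{r!}\Big(\sum_{\alpha<\beta}a(\alpha,\beta)\,e_\alpha\wedge e_\beta\Big)^{r}=\operatorname{Pf}(A)\,e_0\wedge\dots\wedge e_{2r-1}. \tag{3.1}$$

Put $w_i=v_i/\langle x,v_i\rangle$, so that Theorem 1 reads $I_K(x)=\sum_{\theta\in\Theta}\det w_\theta$. Let $D(x)=\|d(\alpha,\beta)\|$, $\alpha,\beta=0,\dots,n$, where

$$d(\alpha,\beta)=\sum_{i=1}^{m-1}\frac{u_\alpha(t_i)u_\beta(t_{i+1})-u_\alpha(t_{i+1})u_\beta(t_i)}{\langle x,v_i\rangle\langle x,v_{i+1}\rangle}. \tag{3.2}$$

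The next statement is the main result of [6].

THEOREM 2. *Assume (2.1) and (2.2). If $n$ is odd, then*

$$I_K(x)=\operatorname{Pf}(D(x)). \tag{3.3}$$

*If $n$ is even, then*

$$I_K(x)=\operatorname{Pf}\begin{bmatrix}D(x)&w_m\\-w_m^T&0\end{bmatrix}. \tag{3.4}$$

*In particular, if $n$ is even and $v_m=(0,\dots,0,1)^T$, then*

$$I_K(x)=\operatorname{Pf}(D_1(x))/\langle x,v_m\rangle,$$

*where $D_1(x)=\|d(\alpha,\beta)\|$, $\alpha,\beta=0,\dots,n-1$. In these entries the term $i=m-1$ of (3.2) is zero.*

**Proof.** By (3.2),

$$\omega:=\sum_{\alpha<\beta}d(\alpha,\beta)\,e_\alpha\wedge e_\beta=\sum_{i=1}^{m-1}w_i\wedge w_{i+1}.$$

The summands on the right commute, and two of them multiply to zero if they share an index. Hence

$$\frac{\omega^r}{r!}=\sum w_{i_1}\wedge w_{i_1+1}\wedge\dots\wedge w_{i_r}\wedge w_{i_r+1}, \tag{3.5}$$

where the sum runs over all families of disjoint pairs $\{i_k,i_k+1\}$ with $i_1<\dots<i_r$. If $n+1=2r$, these families correspond to the members of $\Theta$. By Theorem 1 the right side is then $I_K(x)\,e_0\wedge\dots\wedge e_n$, and (3.1) gives (3.3).

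If $n$ is even, pass to $\mathbf R^{n+2}$ and append the vector $w_{m+1}=e_{n+1}$. The bivector of the matrix in (3.4) is $\omega+w_m\wedge w_{m+1}$. Expand its power as in (3.5), with $2r=n+2$. A nonzero term must contain the pair $\{m,m+1\}$, because $w_1,\dots,w_m$ lie in a space of dimension $n+1$. Deleting the index $m+1$ from the families that contain this pair gives exactly the members of $\Theta$. So the expansion equals $I_K(x)\,e_0\wedge\dots\wedge e_{n+1}$, which proves (3.4). If $v_m=e_n$, the last column in (3.4) has the single nonzero entry $1/\langle x,v_m\rangle$, just above the diagonal. Expansion along that column gives the last formula. ∎

REMARK 1. If the $v_i$ span $\mathbf R^{n+1}$, then $I_K(x)>0$. Since $\operatorname{Pf}(A)^2=\det A$, the universal barrier is $\Phi(x)=\frac12\ln\det A(x)$, where $A(x)$ is the matrix in (3.3) or (3.4). The periodic Chebyshev systems of [6], in which $v_1=v_m$, satisfy (2.1) and are covered as they stand.

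We now recover the limit theorem [6, Theorem 7]. The Pfaffian formula for an interval, due to [5] for Chebyshev systems, is obtained here as a consequence and is not used in the proof.

Let $v=(u_0,\dots,u_n)^T$ be continuous and nowhere zero on $[a,b]$, and put

$$C=\{x:\langle x,v(t)\rangle\ge0\text{ for all }t\in[a,b]\}.$$

Let $\Delta_1\subset\Delta_2\subset\dots$ be finite subsets of $[a,b]$ with dense union, and let $K_k$ be the cone of the system restricted to $\Delta_k$.

THEOREM 3. *In this setting the sequence $I_{K_k}$ is nondecreasing on $\operatorname{int}(C)$ and converges to $I_C$ uniformly on compact subsets of $\operatorname{int}(C)$.*

*Suppose in addition that $v$ is continuously differentiable and that $\det[v(\tau_0),\dots,v(\tau_n)]\ge0$ whenever $a\le\tau_0<\dots<\tau_n\le b$. Then, for $x\in\operatorname{int}(C)$, the value $I_C(x)$ is given by (3.3) for odd $n$ and by (3.4) for even $n$, with $v(b)/\langle x,v(b)\rangle$ in place of $w_m$ and with*

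$$d(\alpha,\beta)=\int_a^b\frac{u_\alpha(t)\dot u_\beta(t)-\dot u_\alpha(t)u_\beta(t)}{\langle x,v(t)\rangle^2}\,dt.$$

**Proof.** The cones $K_k^*$ increase, which gives monotonicity. Their union $M$ is a convex cone, and its dual is $C$ by continuity of $v$. Hence $C^*$ is the closure of $M$. The set $C^*\setminus M$ lies in the boundary of a convex set, so it is null. For a compact set $Q\subset\operatorname{int}(C)$ there is $c>0$ such that $\langle x,y\rangle\ge c|y|$ for all $x\in Q$ and $y\in C^*$. For $x\in Q$ we thus have

$$0\le I_C(x)-I_{K_k}(x)\le\int_{C^*\setminus K_k^*}e^{-c|y|}\,dy,$$

and the right side tends to zero by dominated convergence.

For the second part, note that $\langle x,v(t)\rangle\ge c|v(t)|$ is bounded away from zero. The mesh of $\Delta_k$ tends to zero, and its first and last points tend to $a$ and $b$. Substitute

$$v(t_{i+1})=v(t_i)+(t_{i+1}-t_i)\big(\dot v(t_i)+o(1)\big)$$

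into (3.2), the error being uniform in $i$. This gives a Riemann sum for the stated integral, up to $o(1)$. It remains to let $k\to\infty$ in Theorem 2. ∎

**4. Extensions.** Corollary 1 of [6] also extends to weak systems the intermediate formulas of that paper (its Theorems 2–4). Nothing above depends on this section, but the remaining formulas follow quickly from the same argument.

Let $\Theta'$ be the family of $(n+1)$-element sets $\theta$ such that $s_j(\theta)$ is odd for every $j\in[1,m]\setminus\theta$. Its members are the disjoint unions of $\{1\}$, some pairs $\{i,i+1\}$ and, when $n$ is odd, $\{m\}$. The lower and upper families of [6] are $\Theta$ and $\Theta'$ for odd $n$, and $\Theta'$ and $\Theta$ for even $n$.

PROPOSITION 2. *Assume (2.1) and (2.2). Put $a_i=w_i-w_{i+1}$ for $i<m$, and $a_m=w_m$. Then*

$$I_K(x)=\sum_{\theta\in\Theta'}\det w_\theta=\sum_{1\le l_1<\dots<l_{n+1}\le m}\det[a_{l_1},\dots,a_{l_{n+1}}]=\sum_{1\le l_1<\dots<l_n<m}\det[a_{l_1},\dots,a_{l_n},w_m].$$

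**Proof.** Interchange "least" and "greatest" in the greedy rule. This replaces $\sigma-\rho$ by $\rho-\sigma$ in (2.3). The proof of Proposition 1(b) now requires every $-z^j$ to be $\theta$-positive, that is, every $s_j$ with $j\notin\theta$ to be odd. Part (a) and the proof of Theorem 1 are unchanged, and we get the first equality.

For $i<m$ we have, in the exterior algebra,

$$1+a_i=(1+w_i)\wedge(1+w_i\wedge w_{i+1})\wedge(1-w_{i+1}).$$

Since $(1-w)\wedge(1+w)=1$ for every vector $w$, the product telescopes:

$$(1+a_1)\wedge\dots\wedge(1+a_m)=(1+w_1)\wedge\bigwedge_{i=1}^{m-1}(1+w_i\wedge w_{i+1}).$$

Compare the coefficients of $e_0\wedge\dots\wedge e_n$. On the left we obtain the sum of all maximal minors of $[a_1,\dots,a_m]$. On the right we obtain $\sum\det w_\theta$, taken over $\Theta$ for odd $n$ and over $\Theta'$ for even $n$. In either case this is $I_K(x)$, which gives the second equality.

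Finally, $a_1,\dots,a_{m-1}$ are orthogonal to $x\ne0$, so the minors that omit $a_m$ vanish. This gives the third equality. ∎
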